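# On the joint connectivity conditions that admit finite-time and fixed-time consensus over switching digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which joint connectivity conditions allow a dynamic network to reach exact consensus. A condition is any set of rooted digraphs. It requires the links active in each time window to contain one of these digraphs, and it allows the links to be active one at a time. Protocols are deterministic and agents do not know their out-neighbors, but memory, identifiers and clocks are unrestricted. For $n$ first-order agents and windows of at least $4n^4$ dwell times, three statements are proved equivalent. (i) Some protocol has a settling time bounded over all initial conditions and admissible networks. (ii) Some protocol that is insensitive to switching after it has settled reaches consensus in finite time. (iii) All digraphs of the condition have a common root, or two fixed agents are adjacent and include a root in each of them. In particular, joint rootedness suffices for asymptotic consensus but admits no protocol of either kind when $n\ge3$. One explicit protocol, continuous in the relative states and independent of the condition, achieves fixed-time consensus whenever (iii) holds. The equivalence extends to identical controllable linear agents with a common clock.

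**Keywords:** finite-time consensus, fixed-time consensus, dynamic networks, joint connectivity, multi-agent systems, impossibility results

## 1. Introduction

Agents that communicate over unreliable links may never form a connected network. For asymptotic consensus this is harmless. With weights bounded above and below, linear protocols converge if the union of the graphs over every window of a fixed length has a root, that is, an agent with a path to all the others (Moreau, 2005; Ren & Beard, 2005). The root may change from one window to the next.

Nonlinear protocols can reach consensus in finite time, or in fixed time, where the settling time is bounded independently of the initial condition (Polyakov, 2012). Their analysis usually needs instantaneous connectivity. Wang and Xiao (2010) require an undirected graph to be connected for a sufficiently long total time. Cao and Ren (2014) require a rooted digraph at every instant, and Aldana-López et al. (2019) consider switching among connected undirected graphs. The first two papers point out that their protocols can fail under joint connectivity.

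Gómez-Gutiérrez et al. (2020) address switching among disconnected graphs directly, for protocols that evaluate one nonlinear function per agent. Their theorem for jointly connected networks asserts asymptotic convergence. Their finite-time and fixed-time corollary asks for a connected graph to be active in every window. This leaves open whether the difficulty lies in the protocols that have been tried or in the networks themselves.

### 1.1. Paper contribution

We answer this question for every connectivity condition on the union graph over sufficiently long bounded windows. The answer is a finite test: the condition must have an *anchor* (Definition 2).

- With an anchor, a single protocol achieves fixed-time consensus (Theorem 10). It uses relative states, identifiers and unsynchronized timers, and evaluates one nonlinear function per agent. It needs no knowledge of the condition, the window length or the dwell time.
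- Without an anchor, no protocol in the sense of Definition 4 has a settling time bounded over the admissible networks. No *quiescent* protocol even settles on all of them (Theorem 15). Quiescence means that switching has no effect once consensus has been reached for good. It holds for well-posed diffusive couplings, whether static, dynamic, adaptive or time-varying.
- The same test decides the problem for identical controllable linear agents with a common clock (Theorem 17).

The boundary is narrow. Joint strong connectivity admits fixed-time consensus. If in each window one unspecified agent may fail to be a root, then for $n\ge3$ every quiescent protocol fails to settle on some admissible network.

Section 2 sets up the model and discusses related results. Section 3 proves the criterion, Section 4 applies it to standard conditions, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Graph Theory

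All digraphs have vertex set $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and no loops.

**Definition 1.** An edge $(j,i)$ has *tail* $j$ and *head* $i$, and makes $j$ an *in-neighbor* of $i$. Its *reverse* is $(i,j)$. Two vertices are *adjacent* if an edge joins them in at least one direction. A *root* of a digraph $G$ is a vertex with a directed path to every other vertex. The set of roots is $R(G)$. The digraph is *rooted* if $R(G)\neq\emptyset$ and *strongly connected* if $R(G)=\mathcal V$.

An in-neighbor of a root is a root. Hence no edge of $G$ enters $R(G)$ from outside.

**Definition 2.** A *joint connectivity condition* is a nonempty set $\mathcal C$ of rooted digraphs. An *anchor* of $\mathcal C$ is a set $P=\{p,q\}$, with $p=q$ allowed, such that every $G\in\mathcal C$ satisfies:

1. $P\cap R(G)\ne\emptyset$;
2. if $p\neq q$, then $p$ and $q$ are adjacent in $G$.

### 2.2. Finite-time and Fixed-time Consensus

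**Definition 3.** A *dynamic network* $\sigma$ is a family of right-continuous, piecewise constant weights $a_{ij}(t)\in\{0\}\cup[1,\infty)$, $t\ge0$, with $a_{ii}=0$. The edge $(j,i)$ is *active* when $a_{ij}(t)>0$. For $0<h\le\tau$, the class $\Sigma(\mathcal C,\tau,h)$ consists of the networks such that:

1. consecutive switchings are at least $h$ apart;
2. for each $t\ge0$ there is $G\in\mathcal C$ each of whose edges is active throughout some interval $[s,s+h)\subseteq[t,t+\tau]$.

The lower bound 1 on the weights is a normalization. Different edges of $G$ may be active at different times, and $G$ may depend on $t$.

Unless stated otherwise, the agents are first-order integrators,
$$\dot x_i=u_i,\qquad x_i\in\mathbb R. \tag{1}$$
The next two definitions do not refer to (1). They apply to states $x_i\in\mathbb R^d$ with any dynamics.

**Definition 4.** A *protocol* on a class $\Sigma$ of networks assigns a *run* to each initial condition $x(0)$ and each $\sigma\in\Sigma$. A run consists of local states $s_i(t)$, $t\ge0$, with values in arbitrary sets. The local state $s_i(t)$ includes $x_i(t)$, and $s_i(0)$ depends only on $i$ and $x_i(0)$. Two properties are required.

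- **Locality.** Let $K\subseteq\mathcal V$ and $t_1<t_2$. Suppose that, in two runs, the agents of $K$ have the same local states at $t_1$ and the same weights $a_{ij}$, $i\in K$, on $[t_1,t_2)$. If no active edge enters $K$ from outside on $[t_1,t_2)$, then the agents of $K$ have the same local states on $[t_1,t_2]$.
- **Nontriviality.** There are initial conditions $\xi,\xi'$ whose runs, on every network of $\Sigma$, have different values of $x_1(t)$ for all $t\ge0$.

Locality lets an agent use its identifier, a global clock and the whole history of its in-neighbors. It does not let an agent detect who is listening to it. Nontriviality excludes steering all agents to a preassigned point. It holds if consensus states are equilibria, and also if the agents (1) use only relative states.

**Definition 5.** A run has *settled* at time $T$ if $x_1(t)=\dots=x_n(t)$ for all $t\ge T$. A protocol on $\Sigma$:

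- achieves *finite-time consensus* if each of its runs settles;
- achieves *fixed-time consensus* if one $T$ serves for all initial conditions and all $\sigma\in\Sigma$;
- is *quiescent* if, whenever a run on $\sigma$ has settled at $T$, the same initial condition gives the same $x(\cdot)$ on every $\sigma'\in\Sigma$ that coincides with $\sigma$ on $[0,T)$.

**Remark 6.** Consider a diffusive protocol
$$\dot s_i=F_i\Big(t,\,s_i,\,\big(a_{ij}(t)(x_j-x_i)\big)_{j\in\mathcal V}\Big)$$
with unique Carathéodory solutions in forward time. It is quiescent, because after settling the last argument vanishes whatever the weights are. So is any memoryless protocol with unique Filippov solutions for which consensus states are equilibria on every graph.

The protocols constructed for (1) are well posed by a standard comparison argument.

**Lemma 7.** *Let each $u_i$ be a continuous nondecreasing function of the differences $x_j-x_i$ to its in-neighbors, vanishing when these vanish. Let these functions change finitely often in bounded time. Then (1) has a unique global solution in forward time. Along it, $\max_i x_i$ is nonincreasing and $\min_i x_i$ is nondecreasing.*

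*Proof.* Local solutions exist by Peano's theorem. Let $x,x'$ be solutions, and let $i$ maximize $x_i-x_i'$ at some time. Then $x_j-x_i\le x_j'-x_i'$ for all $j$, so $\dot x_i\le\dot x_i'$. Thus the upper right Dini derivative of $\max_i(x_i-x_i')$ is nonpositive. Exchanging $x$ and $x'$ gives uniqueness. Comparison with constant consensus solutions gives the bounds, and hence global existence. ∎

### 2.3. On exact consensus over dynamic networks

Table 1 places the present result among its closest predecessors. Several come from distributed computing, where agents exchange messages in synchronous rounds.

| Reference | Protocols | Networks | Result |
|---|---|---|---|
| Wang and Xiao (2010) | fractional powers | undirected, connected for long enough | finite time |
| Cao and Ren (2014) | a nonlinear class | always rooted | finite time |
| Gómez-Gutiérrez et al. (2020) | one nonlinearity per agent | jointly connected | asymptotic |
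| Coulouma et al. (2015); Paz et al. (2022) | arbitrary, in rounds | all sequences from a set of digraphs | exact criterion and decision procedure |
| Nowak et al. (2019) | arbitrary, in rounds | arbitrary sets of sequences | topological criterion |
| Charron-Bost and Moran (2019) | MinMax, in rounds | rooted with bounded delay | outputs eventually stabilize |
| This paper | Definition 4 | any condition on long-window unions | finite criterion |

*Table 1. Results on consensus over dynamic networks.*

The round-based criteria do not give ours. In rounds, even two agents cannot decide irrevocably if either of their two messages may be lost in each round (Santoro & Widmayer, 1989). In continuous time they can, and this is the source of two-agent anchors. The step from two agents to three recalls the consensus numbers of Herlihy (1991).

Several ingredients of the proofs are borrowed. Keeping a run undecided forever is the bivalence method of Fischer et al. (1985). The use of root sets to preserve indistinguishability appears in Coulouma et al. (2015). The new step is Lemma 14, which activates a missing link within a bounded delay although the agents have clocks, and identifies an anchor as the only obstruction. The positive part uses max-consensus (Cortés, 2008; Shi et al., 2015). Combining a maximum with a minimum is also the basis of the MinMax algorithms.

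## 3. Main Result

Fix $k_1,k_2>0$ and $0<\alpha<1<\beta$. With $\lfloor s\rceil^\gamma=|s|^\gamma\operatorname{sign}(s)$, let
$$f(s)=k_1\lfloor s\rceil^\alpha+k_2\lfloor s\rceil^\beta,\qquad \Phi(y)=\int_0^y\frac{ds}{f(s)}\quad(y\ge0).$$
Splitting the integral at 1 gives
$$\Phi(y)<T_f:=\frac1{k_1(1-\alpha)}+\frac1{k_2(\beta-1)}.$$
Put $N=\lceil T_f/h\rceil$, and define the one-sided consensus errors
$$e_i^+=\sum_j a_{ij}\max\{x_j-x_i,0\},\qquad e_i^-=\sum_j a_{ij}\min\{x_j-x_i,0\}.$$

For $P=\{p,q\}$ and $L>0$, the *trial* $(P,L)$ lasts $3L$ time units and applies
$$
\begin{aligned}
&u_p=f\big(a_{pq}(x_q-x_p)\big),\qquad u_q=f\big(a_{qp}(x_p-x_q)\big),\\
&u_i=\begin{cases}f(e_i^+)&\text{during the first }2L\text{ units},\\ f(e_i^-)&\text{during the last }L\text{ units},\end{cases}\qquad i\notin P .
\end{aligned}\tag{2}
$$
If $p=q$, then $u_p=0$.

The *trial protocol* runs cycles $k=0,1,2,\dots$. Cycle $k$ consists of the trials $(P,2^k)$ for all $n(n+1)/2$ sets $P$, in a fixed order. Agent $i$ follows this schedule on its own timer $t+\theta_i$. The offsets $\theta_i\in[0,\Delta]$ are fixed, and neither they nor $\Delta$ are known to the agents. By Lemma 7 this is a protocol in the sense of Definition 4, and it is quiescent.

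**Theorem 8.** *Consider the agents (1) and a joint connectivity condition $\mathcal C$. Let $h>0$, $\tau\ge4n^4h$ and $\Sigma=\Sigma(\mathcal C,\tau,h)$. The following are equivalent.*

1. *$\mathcal C$ has an anchor.*
2. *Some quiescent protocol achieves finite-time consensus on $\Sigma$.*
3. *Some protocol achieves fixed-time consensus on $\Sigma$.*
4. *The trial protocol achieves fixed-time consensus on $\Sigma$.*

Statement 4 implies statements 2 and 3. Theorem 10 shows that 1 implies 4, and Theorem 15 shows that each of 2 and 3 implies 1.

### 3.1. Consensus under conditions with an anchor

The first lemma shows that a lower bound held by the roots spreads to all agents in fixed time.

**Lemma 9.** *Let $\sigma\in\Sigma(\mathcal C,\tau,h)$, and let $P\subseteq\mathcal V$ contain a root of every $G\in\mathcal C$. Let $c\in\mathbb R$. Suppose that, on an interval of length $(n-1)N\tau$, we have $x_i\ge c$ for $i\in P$ and $u_i=f(e_i^+)$ for $i\notin P$. Then $x_i\ge c$ for all $i$ at the end of the interval.*

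*Proof.* Each $y_i=\max\{c-x_i,0\}$ is nonincreasing on the interval. Suppose some $y_i$ is positive at its end, and divide the interval into $(n-1)N$ windows of length $\tau$.

At the start of each window, $S=\{i:y_i=0\}$ is a proper subset of $\mathcal V$ containing $P$. The digraph $G$ of that window has a root in $S$. Hence some edge $(j,i)$, with $j\in S$ and $i\notin S$, is active for time $h$. Charge the window to $i$. While this edge is active and $y_i>0$,
$$\dot x_i\ge f(x_j-x_i)\ge f(y_i),\qquad\text{so}\qquad \frac d{dt}\Phi(y_i)\le-1 .$$
Thus $\Phi(y_i)$ either drops by $h$ or reaches zero.

Since $\Phi<Nh$, an agent charged $N$ times has $y_i=0$ and is never charged again. At most $n-1$ agents lie outside $P$, and one of them is charged fewer than $N$ times. There are then fewer than $(n-1)N$ charges, a contradiction. ∎

**Theorem 10.** *If $\mathcal C$ has an anchor, then for all $0<h\le\tau$ the trial protocol achieves fixed-time consensus on $\Sigma(\mathcal C,\tau,h)$. Every run has settled at time $6n(n+1)L^*$, where*
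$$L^*=\max\{1,\ (n-1)N\tau+\Delta\}.$$
*The consensus value is constant and lies between $\min_i x_i(0)$ and $\max_i x_i(0)$.*

*Proof.* Let $P=\{p,q\}$ be an anchor. Take the least $k$ with $L=2^k\ge L^*$, and let the trial $(P,L)$ occupy the timer values $[s,s+3L)$. All agents execute this trial during $[s,s+3L-\Delta)$. For $r=1,2,3$, all of them are in its $r$-th third during
$$I_r=[s+(r-1)L,\ s+rL-\Delta).$$
Each $I_r$ has length at least $(n-1)N\tau$.

Suppose $p\ne q$, and let $\delta=|x_p-x_q|$. While $\delta>0$ we have $\dot\delta=-f(a_{pq}\delta)-f(a_{qp}\delta)$. In every window, an edge between $p$ and $q$ is active for time $h$. So $\Phi(\delta)$ reaches zero within $N$ windows. The two agents listen only to each other, so they hold a common constant value $c$ from the end of $I_1$ to the end of $I_3$. If $p=q$, this is immediate.

Lemma 9 gives $\min_i x_i\ge c$ at the end of $I_2$, and Lemma 7 preserves this inequality. Lemma 9, applied to $-x$ on $I_3$, gives $\max_i x_i\le c$ at the end of $I_3$. By Lemma 7 all states then remain equal to $c$, and $c$ lies between the initial extremes.

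Finally, $2^k<2L^*$, and cycle $k$ ends at the timer value $\tfrac32n(n+1)(2^{k+1}-1)<6n(n+1)L^*$. ∎

Timers and identifiers are unnecessary when every agent is a root. The second protocol below has the form studied by Gómez-Gutiérrez et al. (2020), except that its nonlinearity vanishes on one half-line.

**Corollary 11.** *Let every member of $\mathcal C$ be strongly connected, and let $\sigma\in\Sigma(\mathcal C,\tau,h)$. Put $M=\max_i x_i(0)$.*

1. *Under $u_i=f(e_i^+)$, all states equal $M$ from time $(n-1)N\tau$ on.*
2. *Suppose $a_{ij}(t)=a_{ji}(t)$ for all $i,j,t$, and let $e_i=\sum_ja_{ij}(x_j-x_i)$. Under $u_i=f(\max\{e_i,0\})$, all states equal $M$ from time $(n+n^3N)\tau$ on.*

*Proof.* In both cases the states are nondecreasing and, by Lemma 7, at most $M$. Statement 1 follows from Lemma 9 with $c=M$ and $P$ consisting of one maximal agent.

For statement 2, let $y_i=M-x_i$, $S=\{i:y_i=0\}$ and $W=n^2\sum_i\Phi(y_i/n^2)$. Then $W<n^3Nh$, and every term of $W$ is nonincreasing.

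Suppose an active edge leaves $S$. Let $K$ be its connected component in the current graph, and let $Y=\max_{l\in K}y_l>0$. A path in $K$ from $S$ to a maximizer has an edge $(j,i)$ with $y_i-y_j\ge Y/n$. For $U=\{l\in K:y_l>y_j\}$, symmetry gives
$$\sum_{l\in U}e_l=\sum_{l\in U}\ \sum_{r\in K\setminus U}a_{lr}(y_l-y_r)\ge \frac Yn .$$
Some $l\in U$ therefore has $e_l\ge y_l/n^2>0$, and so $\dot W\le-1$.

In each window that starts before consensus, either $S$ grows or $W$ drops by $h$. There are fewer than $n$ windows of the first kind and fewer than $n^3N$ of the second. ∎

### 3.2. Consensus under conditions without an anchor

In this subsection $\mathcal C$ has no anchor, $\tau\ge4n^4h$, and the agent dynamics are arbitrary. Let $E$ be the union of the edge sets of the members of $\mathcal C$, and let $m=|E|\le n(n-1)$. Let $\Sigma_0\subseteq\Sigma(\mathcal C,\tau,h)$ consist of the networks that switch only at multiples of $h$ and have at most one active edge at a time, taken from $E$ and of weight 1.

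We build a network in $\Sigma_0$ along which the outcome always depends on future switching. Lemma 12 compares runs, Lemma 13 starts the construction, and Lemma 14 continues it.

**Words.** A *letter* is an element of $E\cup\{0\}$. Playing an edge makes it the only active edge for time $h$. Playing $0$ leaves all edges inactive for time $h$. A *block* $[a\,b]$ is a pair of consecutive letters. A *word* $w$ is a finite sequence of blocks, and $|w|$ is their number.

A word is *complete* if it contains all the edges of some $G\in\mathcal C$. It is *regular* if it consists of zero or more complete words of at most $m^2$ blocks each, followed by any word of at most $m^2$ blocks.

For each $G\in\mathcal C$, list its edges as $\ell_0,\dots,\ell_{r-1}$. Let $w*G$ be the infinite sequence that begins with $w$ and whose $k$-th block, for $k>|w|$, is $[0\ \ell_{k\bmod r}]$. By construction,
$$w'*G=w*G\quad\text{if }w'\text{ is a prefix of }w*G\text{ and }|w'|\ge|w|. \tag{3}$$
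If $w$ is regular, then $w*G$ splits into complete words of at most $m^2+m\le n^4$ blocks each. Each lasts at most $\tau/2$, so every window contains one of them. Hence $w*G\in\Sigma_0$.

**Values.** Fix a protocol on $\Sigma_0$, and take $\xi,\xi'$ from Definition 4. For $0\le k\le n$, let $\xi^k$ agree with $\xi'$ on the first $k$ agents and with $\xi$ on the others. Suppose each run on $\Sigma_0$ from one of $\xi^0,\dots,\xi^n$ is assigned a *value*, so that:

- **(V1)** two runs in which some agent has the same trajectory on $[0,\infty)$ have the same value;
- **(V2)** the runs from $\xi$ and $\xi'$ on the same network have different values.

The assignment will be chosen in the proof of Theorem 15. For a fixed initial condition and a regular word $w$, let $v(w,G)$ be the value of the run on $w*G$. Call $w$ *decided* if $v(w,G)$ does not depend on $G\in\mathcal C$, and then write $v(w)$ for it.

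**Comparing runs.** Call $D\subseteq\mathcal V$ *silenceable* if $D\cap R(G)=\emptyset$ for some $G\in\mathcal C$. Every singleton is silenceable, since $\mathcal C$ has no anchor.

Play two words of equal length from the same initial condition. Their *difference set* consists of the agents whose local states differ at some time up to the end of the words. Locality lets us bound this set letter by letter.

- If both words play $0$, the set does not grow.
- If one plays an edge and the other plays $0$, the set can gain only the head of that edge.
- If both play the same edge, the set can gain only its head, and only if its tail already belongs to the set.

To see this, take $K=\{l\}$ for each agent $l$ with no in-neighbor in either run. For the last rule, also take $K$ to be the two endpoints of the edge.

**Lemma 12.** *If $w,w'$ are decided words of equal length with a silenceable difference set $D$, then $v(w)=v(w')$.*

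*Proof.* Choose $G\in\mathcal C$ with $D\cap R(G)=\emptyset$. No edge of $G$ enters $R(G)$ from outside. By locality, the agents of $R(G)$ have the same trajectories on $w*G$ and $w'*G$. Now apply (V1). ∎

**Lemma 13.** *For some initial condition $\xi^k$, the empty word is undecided.*

*Proof.* Suppose it is decided for every $\xi^k$, with value $v_k$. For $1\le k\le n$, choose $G\in\mathcal C$ with $k\notin R(G)$. On the network $\emptyset*G$, the agents of $R(G)$ have the same trajectories from $\xi^{k-1}$ and from $\xi^k$. Thus $v_{k-1}=v_k$. It follows that $v_0=v_n$, contrary to (V2). ∎

Fix such an initial condition.

**Lemma 14.** *Let $w$ be undecided, and suppose $wy$ is regular whenever $|y|\le m$. Let $\mathcal B\subseteq E$ contain an edge of every $G\in\mathcal C$. Then there is a word $y$, with $|y|\le m$ and containing a letter of $\mathcal B$, such that $wy$ is undecided.*

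*Proof.* Call $y$ *marked* if $|y|\le m$ and $y$ contains a letter of $\mathcal B$. Suppose that $wy$ is decided for every marked $y$, and write $\nu(y)=v(wy)$. We show that $w$ is decided. Each comparison below applies Lemma 12 to two marked words played after $w$.

Say that two letters *clash* if they are reverse edges whose pair of endpoints is not silenceable.

*Step 1. If $y$ is marked and $|y|<m$, then $\nu(y[a\,b])=\nu(y)$ for every block $[a\,b]$.*

Consecutive words in the list $y[a\,b]$, $y[a\,0]$, $y[0\,0]$ have difference sets with at most one element. So $\nu(y[a\,b])$ does not depend on the block. Take the block that follows $wy$ in some $wy*G$, and use (3).

*Step 2. For $|y|<m$ and $g\in\mathcal B$, put $\phi_g(y)=\nu(y[0\,g])$. Then $\nu(y[g\,b])=\phi_g(y)$ for every letter $b$.*

Consecutive words in the list $y[g\,b]$, $y[g\,0]$, $y[g\,g]$, $y[0\,g]$ have difference sets with at most one element.

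*Step 3. If $|y|<m$ and $g,g'\in\mathcal B$ do not clash, then $\phi_g(y)=\phi_{g'}(y)$.*

Compare $y[g\,g']$ with $y[0\,g']$. If the tail of $g'$ is not the head of $g$, the difference set contains at most the head of $g$. If $g'$ is the reverse of $g$, the difference set lies in their pair of endpoints, which is silenceable. In both cases Step 2 gives the claim. In the remaining case the tail of $g$ is not the head of $g'$, and we exchange their roles.

*Step 4. If $|y|\le m-2$ and a letter $a$ does not clash with $g=(j,i)\in\mathcal B$, then $\phi_g(y[0\,a])=\phi_g(y)$.*

First suppose that $a=0$, or the tail of $a$ is not $i$, or $a=(i,j)$. Compare $y[0\,a][0\,g]$ with $y[g\,a][0\,g]$. In the first two cases the difference set lies in $\{i\}$. In the third it lies in $\{i,j\}$, which is then silenceable. By Steps 1 and 2,
$$\phi_g(y[0\,a])=\nu(y[g\,a][0\,g])=\nu(y[g\,a])=\phi_g(y).$$
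Otherwise $a=(i,l)$ with $l\ne j$. The difference set of $y[0\,a][0\,g]$ and $y[0\,0][0\,g]$ then lies in $\{l\}$, and the case $a=0$ finishes the step.

*Step 5. For $|y|<m$, the value $\phi(y)=\phi_g(y)$ does not depend on $g\in\mathcal B$. Moreover, $\phi(y[0\,a])=\phi(y)$ for every letter $a$ when $|y|\le m-2$.*

Suppose $\mathcal B\subseteq\{(p,q),(q,p)\}$ for a pair $\{p,q\}$ that is not silenceable. Then every $G\in\mathcal C$ has a root in $\{p,q\}$. Since $\mathcal B$ contains an edge of $G$, the agents $p$ and $q$ are also adjacent in $G$. So $\{p,q\}$ is an anchor, which is excluded.

Two consequences follow. If two edges of $\mathcal B$ clash, then $\mathcal B$ has a third edge, and this edge clashes with neither. Step 3 then gives the first claim. Also, no letter clashes with every edge of $\mathcal B$, so Step 4 gives the second claim.

*Step 6. The word $w$ is decided.*

Let $G\in\mathcal C$. Since $G$ has an edge in $\mathcal B$, the sequence $w*G$ begins with $wy[0\,g]$, where $g\in\mathcal B$, $|y|<m$, and all blocks of $y$ have the form $[0\,a]$. By (3) and Step 5,
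$$v(w,G)=\nu(y[0\,g])=\phi(y)=\phi(\emptyset).$$
The right-hand side does not depend on $G$. This contradicts the hypothesis on $w$. ∎

**Theorem 15.** *Let $\mathcal C$ have no anchor, and let $\tau\ge4n^4h$. For agents with arbitrary dynamics:*

1. *every quiescent protocol on $\Sigma_0$ has a run that never settles;*
2. *for every protocol on $\Sigma_0$, there is an initial condition whose runs do not all settle by a common finite time.*

*Proof.* Suppose a protocol contradicts one of the two statements. For statement 1, let the value of a run be the function $x_1(\cdot)$, with two functions identified if they agree for all large $t$. For statement 2, choose $\bar T$ at which all runs from $\xi^0,\dots,\xi^n$ have settled, and let the value be $x_1(\bar T)$. In either case the value can be read from the trajectory of any agent, so (V1) holds. Nontriviality gives (V2).

Start from the undecided empty word of Lemma 13, and extend it in *rounds*. While the word played in the current round is incomplete, let $\mathcal B$ be the set of edges of $E$ missing from it. This set contains an edge of every $G\in\mathcal C$. Append the word given by Lemma 14. When the round becomes complete, start a new one.

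Each application adds a new edge to the round. An incomplete round therefore comes from at most $m-1$ applications and has at most $m(m-1)$ blocks. This verifies the regularity hypothesis of Lemma 14 at every stage. It also shows that each round ends within $m^2$ blocks. We obtain a network $\sigma^*\in\Sigma_0$ with arbitrarily long undecided prefixes.

For statement 1, the run on $\sigma^*$ settles at some time $T$. Take an undecided prefix $w$ that lasts longer than $T$. By quiescence, $x(\cdot)$ is the same on $\sigma^*$ and on every $w*G$. Hence $w$ is decided, a contradiction.

For statement 2, take an undecided prefix $w$ that lasts longer than $\bar T$. By locality with $K=\mathcal V$, the state $x_1(\bar T)$ is the same on every $w*G$. Again $w$ is decided. ∎

This completes the proof of Theorem 8.

**Remark 16.** Quiescence cannot be removed from statement 1. Charron-Bost and Moran (2019, Corollary 11) consider sequences of digraphs whose products over a bounded number of consecutive rounds are rooted. On these, the outputs of their safe MinMax algorithms become constant and equal to one of the inputs. Sample the network every $h$ time units, run such an algorithm, and steer $x_i$ to its output during the next period. This gives finite-time consensus of (1) under every condition $\mathcal C$. By Theorem 15, without an anchor and with $\tau\ge4n^4h$, its settling time is unbounded, and some settled runs would be changed by a different future switching.

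### 3.3. Consensus of high-order agents

**Theorem 17.** *Consider the agents $\dot x_i=Ax_i+Bu_i$, $x_i\in\mathbb R^d$, with $(A,B)$ controllable. For $\tau\ge4n^4h$, statements 1–3 of Theorem 8 remain equivalent. If $\mathcal C$ has an anchor, then for all $\tau\ge h$ some quiescent protocol has settled at time $(2n-1)\tau$ in every run on $\Sigma(\mathcal C,\tau,h)$. It uses the relative states and identifiers of in-neighbors, a common clock, and knowledge of $n$, the anchor, $h$ and $\tau$.*

*Proof.* By Theorem 15, only the protocol remains to be constructed. Let $P=\{p,q\}$ be an anchor, and put $z_i=e^{-At}x_i$. Then $z_i$ is constant when $u_i=0$. By controllability, any increment of $z_i$ can be produced on any time interval of positive length. We use the minimum-energy input, which vanishes for a zero increment.

Let $\varepsilon=h/(n+1)$, and assign the step $[k\varepsilon,(k+1)\varepsilon)$ to the agent $i\equiv k\pmod n$. Every interval of length $h$ contains a whole step of each agent. During a step only its owner $i$ applies an input. At the start, it reads $z_j-z_i=e^{-At}(x_j-x_i)$ for its in-neighbors. It then moves $z_i$ as follows, and leaves $z_i$ unchanged in all other cases.

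- In a step starting before $\tau$, an agent of $P$ copies the other agent of $P$, if that agent is an in-neighbor.
- In a step starting in $[\tau,n\tau)$, an agent outside $P$ moves to the componentwise maximum of its own value and those of its in-neighbors.
- In later steps, an agent outside $P$ moves to the corresponding minimum.

All increments depend only on the measured differences. By time $\tau$, the agents of $P$ hold a common value $z^*$, which they keep.

Consider the set of agents with $z_i\ge z^*$ componentwise, evaluated at step boundaries. During the second phase it contains $P$ and does not shrink. If it is a proper subset at the first boundary of a window, some edge leaving it is active during a whole step of its head within that window. That head then joins the set. After $n-1$ windows, all agents satisfy $z_i\ge z^*$.

The minimum rule preserves these inequalities at step boundaries. The same argument gives $z_i\le z^*$ for all $i$ within $n-1$ further windows. Thereafter $x_i(t)=e^{At}z^*$ for all $i$.

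The protocol is local. It is nontrivial, because adding $c\neq0$ to all initial states adds $e^{At}c$ to all trajectories. It is quiescent, because steps begun before the settling time do not depend on later switching, and later steps read zero differences on every graph. ∎

No stability assumption on $A$ is needed.

## 4. Benchmark: Exact consensus vs Graph connectivity

### 4.1. Description and Motivation

A designer typically knows either a nominal topology whose links may fail, or a connectivity guarantee that treats all agents alike. We evaluate the criterion in both situations. The comparison is analytic and involves no simulations.

### 4.2. Methodology

**Corollary 18.** *Let $H$ be a rooted digraph, let $\mathcal C$ consist of its rooted spanning subgraphs, and let $\tau\ge4n^4h$. Consider the agents (1) on the networks of $\Sigma(\mathcal C,\tau,h)$ that use only edges of $H$. A quiescent finite-time consensus protocol exists if and only if $H$ has at most two roots. The same holds for fixed-time consensus protocols.*

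*Proof.* The networks of $\Sigma_0$ use only edges of $H$. By Theorems 10 and 15, it suffices to decide whether $\mathcal C$ has an anchor.

Every $G\in\mathcal C$ has $R(G)\subseteq R(H)$. If $R(H)$ is a singleton, it is an anchor. If $R(H)=\{p,q\}$, then $G$ has a path from one of these agents to the other. No edge enters $R(H)$ from outside, so the last edge of this path joins $p$ and $q$. Again $R(H)$ is an anchor.

If $|R(H)|\ge3$, every set $\{p,q\}$ misses some root $r$ of $H$. A spanning tree of $H$ directed away from $r$ belongs to $\mathcal C$ and has $r$ as its only root. So there is no anchor. ∎

**Corollary 19.** *A condition invariant under all permutations of the agents has an anchor if and only if one of the following holds:*

1. *every member is strongly connected;*
2. *in every member, all pairs of agents are adjacent and at most one agent is not a root.*

*Proof.* By invariance, if one singleton is an anchor then all are, and likewise for pairs. Every pair contains a root exactly when at most one agent is not a root. ∎

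### 4.3. Results

Table 2 follows from Definition 2 and the two corollaries.

| Guarantee on the union graph of each window | Protocol exists |
|---|---|
| Strongly connected | yes |
| One fixed agent is a root | yes |
| All pairs adjacent, and at most one agent is not a root | yes |
| At most one agent is not a root | no |
| Some agent has an edge to every other agent | no |
| Rooted, using only links of a given strongly connected digraph | no |
| Rooted | no |

*Table 2. Existence of fixed-time, or equivalently of quiescent finite-time, consensus protocols for the agents (1), with $n\ge3$ and $\tau\ge4n^4h$.*

For joint rootedness, three digraphs and a window of $3h$ already defeat every quiescent protocol. Let $n\ge3$. For $\{p,q,r\}=\{1,2,3\}$, let $\mathcal X_r$ be the digraph with unit weights in which $p$ and $q$ have no in-neighbors, and every other agent has exactly the in-neighbors $p$ and $q$. Let $\Sigma_3$ consist of the networks that change to a different one of $\mathcal X_1,\mathcal X_2,\mathcal X_3$ every $h$ time units. In the union of any two consecutive graphs, some agent has an edge to every other agent.

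**Proposition 20.** *No quiescent protocol achieves finite-time consensus on $\Sigma_3$. Moreover, consider any protocol for (1) under which agents without in-neighbors stay at rest. For each initial condition there is a network in $\Sigma_3$ on which*
$$\max_i x_i(t)-\min_i x_i(t)\ \ge\ 2^{-t/h}\,|x_1(0)-x_2(0)|\qquad\text{for all }t\ge0 .$$

*Proof.* Given a finite sequence of graphs and $i\in\{1,2,3\}$, let $\gamma_i$ be the trajectory of agent $i$ if $\mathcal X_i$ is never played afterwards. It is well defined by locality. Identify trajectories that agree for all large $t$. Initially $\gamma_i$ depends only on $x_i(0)$. By nontriviality we can choose the initial condition so that $\gamma_1\neq\gamma_2$. Play $\mathcal X_3$ first.

Suppose $\mathcal X_r$ is played while $\gamma_p\ne\gamma_q$. This leaves $\gamma_p$ and $\gamma_q$ unchanged. The new $\gamma_r$ differs from at least one of them, say $\gamma_q$. Play $\mathcal X_p$ next, and continue in this way. The three trajectories $\gamma_i$ are then never all equal. If the run settled, quiescence would make them equal at every later switching time.

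For the bound, use the same rule with current states in place of the $\gamma_i$. After $\mathcal X_r$ is played, $x_r$ is at distance at least $|x_p-x_q|/2$ from $x_p$ or from $x_q$. So the distance between the two resting agents at most halves at each switching. ∎

The halving step parallels the contraction bounds of Függer et al. (2021) for round-based algorithms. Here it shows that no choice of gain or exponent makes such a protocol converge faster than exponentially on all of $\Sigma_3$.

## 5. Conclusions and Future Work

For deterministic local protocols and windows of at least $4n^4$ dwell times, a joint connectivity condition admits fixed-time consensus exactly when it has an anchor. The same criterion governs finite-time consensus by quiescent protocols, and it holds for integrators and for identical controllable linear agents. Whether the root can move is irrelevant to asymptotic consensus. For exact consensus it is decisive, apart from the case of an always-adjacent pair.

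Three questions remain. The threshold $4n^4$ has not been optimized, and Proposition 20 shows that it is far from sharp for joint rootedness. The impossibility proof lets links act one at a time, so a prescribed collection of instantaneous digraphs may allow more and needs its own criterion. Finally, randomized protocols and agents that know their out-neighbors lie outside Definition 4.

## References

Aldana-López, R., Gómez-Gutiérrez, D., Defoort, M., Sánchez-Torres, J. D., & Muñoz-Vázquez, A. J. (2019). A class of robust consensus algorithms with predefined-time convergence under switching topologies. *International Journal of Robust and Nonlinear Control*. arXiv:1812.07545.

Cao, Y., & Ren, W. (2014). Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics. *Automatica*, 50. arXiv:1302.4761.

Charron-Bost, B., & Moran, S. (2019). MinMax algorithms for stabilizing consensus. arXiv:1906.09073.

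Cortés, J. (2008). Distributed algorithms for reaching consensus on general functions. *Automatica*, 44, 726–737.

Coulouma, É., Godard, E., & Peters, J. (2015). A characterization of oblivious message adversaries for which consensus is solvable. *Theoretical Computer Science*, 584, 80–90.

Fischer, M. J., Lynch, N. A., & Paterson, M. S. (1985). Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32, 374–382.

Függer, M., Nowak, T., & Schwarz, M. (2021). Tight bounds for asymptotic and approximate consensus. *Journal of the ACM*, 68. arXiv:1705.02898.

Gómez-Gutiérrez, D., Vázquez, C. R., Čelikovský, S., Sánchez-Torres, J. D., & Ruiz-León, J. (2020). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. *International Journal of Control*, 93, 2120–2134. arXiv:1811.00111.

Herlihy, M. (1991). Wait-free synchronization. *ACM Transactions on Programming Languages and Systems*, 13, 124–149.

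Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50, 169–182.

Nowak, T., Schmid, U., & Winkler, K. (2019). Topological characterization of consensus in distributed systems. arXiv:1905.09590.

Paz, A., Rincon Galeana, H., Schmid, S., Schmid, U., & Winkler, K. (2022). Time complexity of consensus in dynamic networks under oblivious message adversaries. arXiv:2202.12397.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control*, 57, 2106–2110.

Ren, W., & Beard, R. W. (2005). Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Transactions on Automatic Control*, 50, 655–661.

Santoro, N., & Widmayer, P. (1989). Time is not a healer. In *Proceedings of STACS 89* (pp. 304–313).

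Shi, G., Xia, W., & Johansson, K. H. (2015). Convergence of max–min consensus algorithms. *Automatica*, 62, 11–17.

Wang, L., & Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. *IEEE Transactions on Automatic Control*, 55, 950–955. arXiv:math/0701724.
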